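# Fuzzy $c$-Means in Near-Linear Time and Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed fuzzifier $m>1$ and every fixed $\varepsilon>0$, we show that Fuzzy $c$-Means (FCM) can be solved to within a factor $1+\varepsilon$ of its global optimum in randomized time nearly linear in the size of the data matrix. The number of clusters $k$ and the dimension $d$ are arbitrary, and no separation or balance is assumed. In contrast, hard $k$-Means has no polynomial-time approximation scheme unless P = NP. The reason for the difference is that FCM is essentially a problem of constant dimension. Up to $\varepsilon k$ additional prototypes, its optimal value is preserved by a random projection whose dimension depends only on $\varepsilon$ and $m$. The algorithm solves a projected problem, lifts the solution, and pays for the additional prototypes through an exchange argument, so that it returns exactly $k$ of them.

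## I. Introduction

$k$-Means and its best-known soft version are two cases of one problem. For data $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, let

$$
J_k(X)=\min_{\mathbf F,\ \mathbf G\succeq0,\ \mathbf G\mathbb 1_k=\mathbb 1_n}\ \sum_{i=1}^n\sum_{j=1}^k g_{ij}^m\,|x_i-f_j|^2, \tag{1}
$$

where the $f_j$ are the prototypes and $\mathbf G$ is the membership matrix. The case $m=1$ is $k$-Means. The case $m>1$ is Fuzzy $c$-Means [2], [3]. It is usually treated by alternating minimization, which can stop at an arbitrarily poor solution [4].

Nie, Chen, Wang and Li [1] asked whether soft clustering can be solved globally. They answered this for Soft $k$-Means, which minimizes $\|\mathbf X-\mathbf F\mathbf G^\top\|_F^2$ under the same constraints, by reducing it to a truncated SVD. That objective, however, does not determine the memberships, and in their experiments its global solution clusters worse than alternating minimization. We study the same question for Problem (1).

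**Contributions.**

- We compute $k$ prototypes with objective at most $(1+\varepsilon)J_k(X)$ in time $nd$ times polylogarithmic factors, for all $k$ and $d$. For large $k$, this is asymptotically less than the $\Theta(nkd)$ cost of one standard FCM iteration.
- We prove a dimension reduction theorem for FCM in which the target dimension is independent of $n$, $d$ and $k$.
- We show that this dimension reduction is false for hard $k$-Means, and that it needs some additional prototypes.

**Organization.** Section II reviews related work. Section III gives the notation and the algorithm, and Section IV the results and an outline of their proofs. Section V discusses their scope, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Prior Work

### A. Fuzzy $c$-Means

Blömer, Brauer and Bujna [4] showed that optimal FCM solutions cannot in general be expressed by radicals, and gave approximation schemes for constant $k$. For fixed $\varepsilon$ and integer $m$, their general scheme takes time $d\,n^{O(k^2\log k)}$. Their faster schemes are still exponential in $k$, and are either exponential in $d$ or restricted to balanced solutions. Coresets speed up the case of small $k$ [5]. The algorithms of [6] use a similarity oracle. For unrestricted $k$, a constant-factor solution of $k$-Means gives the ratio $O(k^{m-1})$ [4].

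### B. Approximation Schemes for $k$-Means

Euclidean $k$-Means is APX-hard [7]. In fixed dimension, local search is an approximation scheme [8], [9], and Cohen-Addad, Feldmann and Saulpic [10] obtained near-linear time. We adapt three ideas from this line of work:

- dynamic programming on a randomly shifted grid [11];
- deleting a fraction of the optimal centers that have no close counterpart in a reference solution [8];
- moving badly cut points to the reference solution and reopening its badly cut centers [10].

### C. Random Projections

Makarychev, Makarychev and Razenshteyn [12] proved that $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserve $k$-Means and $k$-Median costs. Like them, we apply Kirszbraun's theorem to sets with few distorted pairs. Backurs, Charikar, Indyk and Siminelakis [13] used low-dimensional projections to evaluate sums of polynomially decaying kernels, and Lemma 2 below is a version of their result. Their method evaluates a given set of prototypes. We also need to control prototypes that are chosen after the projection is known.

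## III. Notations and Algorithm

### A. Notations

All point sets are multisets. We write $\#S$ for cardinality, and $N_S(x,r)$ for the number of points of $S$ in the closed ball $B(x,r)$. Prototypes are also called centers. Put $p=2/(m-1)$ and define the *soft distance*

$$
\rho_S(x)=\Big(\sum_{c\in S}|x-c|^{-p}\Big)^{-1/p}.
$$

For prototypes $S$, the optimal membership of $x$ in $c$ is $(\rho_S(x)/|x-c|)^p$. If some centers coincide with $x$, they share its membership equally. The objective (1) then equals $\|\rho_S\|^2$, where $\|f\|^2=\sum_{x\in X}f(x)^2$. We put $\mathrm{opt}=J_k(X)^{1/2}$. For a center $c$ of a solution $S$, we put $\sigma(c)=\rho_{S-c}(c)$.

Throughout, $\varepsilon$ is small in terms of $m$. In error bounds, $O(\cdot)$ hides factors depending only on $m$. A *constant* may depend on both $\varepsilon$ and $m$. We use three facts.

**(F1)** The soft distance is increasing and homogeneous in the individual distances. If each of them grows by at most $a$, it grows by at most $a$, because its partial derivatives $(\rho_S(x)/|x-c|)^{p+1}$ sum to at most $1$. In particular, $\rho_S$ is 1-Lipschitz.

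**(F2)** Suppose we keep centers carrying $1-O(\varepsilon)$ of the membership of $x$, and replace each kept distance $r$ by at most $(1+O(\varepsilon))r+a$. By (F1), the new soft distance is at most $(1+O(\varepsilon))\rho_S(x)+a$.

**(F3)** If $N_S(x,r)\le2N_{S'}(x,3r)$ for all $r$, then $\rho_{S'}(x)\le C_0\rho_S(x)$, where $C_0=3\cdot2^{1/p}$. This follows from $\rho_S(x)^{-p}=p\int_0^\infty N_S(x,r)r^{-p-1}dr$.

**Normalization.** The input has integer coordinates of absolute value at most $\Delta$. We count real arithmetic operations, including floors, powers and random draws. *Near-linear* means at most $C(\varepsilon,m)\,nd\log^{c_1}(nd\Delta)$ operations, where $c_1$ is absolute.

The problem is trivial if $k=1$ or if there are at most $k$ distinct data points. Otherwise some data point is at distance at least $1/2$ from all prototypes, so $J_k(X)\ge k^{1-m}/4$. Multiply the data by $\lceil2\sqrt d\,n^{m/2}/\varepsilon\rceil$ and translate them into a box $[0,\Phi]^d$. Then

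$$
\mathrm{opt}\ge\sqrt{nd}/\varepsilon. \tag{2}
$$

An error of $O(\sqrt d)$ in every soft distance therefore changes $\|\rho_S\|$ by $O(\varepsilon)\mathrm{opt}$. Accordingly, each computed solution is rounded to integer points without further comment. An *estimate* of a soft distance $\rho$ is a number in $[\rho,(1+\varepsilon)\rho]$. "With high probability" means failure probability at most $(n\Phi)^{-10}$.

**Projection.** Let $\Pi\in\mathbb R^{h\times d}$ have independent $N(0,1/h)$ entries, with $h\ge4p$. For $v\ne0$, let $\xi=|\Pi v|/|v|$. Standard $\chi^2$ estimates give

$$
\mathbb E\xi^4\le3,\qquad \mathbb E\xi^{-2p}=O(1),\qquad \Pr[\xi>1+\varepsilon],\ \Pr[\xi<\tfrac1{1+\varepsilon}]\le e^{-\varepsilon^2h/4}. \tag{3}
$$

A pair $x,y$ is *contracted* if $|x-y|>(1+\varepsilon)|\Pi x-\Pi y|$.

**Grid.** For a small constant $\eta$, let $\Lambda=\lceil(6h/\varepsilon)^{1/(\varepsilon\eta)}\rceil$. We use nested cubical cells in $\mathbb R^h$. Cells of level $j\in\{0,\dots,H\}$ have diameter $\lambda_j=\Lambda^{j-U}/2$, where $U$ is uniform on $[0,1]$. Each cell of positive level has $\Lambda^h$ children.

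The root has the least level $H\ge1$ whose side is at least twice the width of the projected box. Its position is shifted uniformly over one cell of level $H-1$, so that it always contains that box. With high probability, $H=O(\log(d\Phi))$.

For points $a,c$ of the root, take the two largest distinct cells of equal level that contain them. If they share a leaf, take that leaf twice. Let $u(a,c)$ be the diameter of these cells, and let

$$
D(a,c)=u(a,c)+\text{the distance between the midpoints of these cells}.
$$

When a point $x\in\mathbb R^d$ is an argument of $u$ or $D$, it stands for $\Pi x$.

### B. Algorithm

The constants are fixed in the Appendix, in the order $\delta,\alpha,\theta,\eta,s,\kappa,h,M$.

**Algorithm 1: Solve Problem (1).** Start with any $k$ data points as $L$. Repeat the following round $\lceil\log_2(\Phi/\varepsilon)\rceil$ times, and return $L$.

1. Make $O(\log(n\Phi))$ independent trials of the next two steps.
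   - *Recenter.* Draw $\zeta$ with $\ln\zeta$ uniform on $[\ln\delta,\ln\sqrt\delta]$. For $\ell\in L$, let $r_\ell$ be $\zeta$ times an estimate of $\sigma(\ell)$. Let $\ell'$ be the mean of the data in $B(\ell,r_\ell)$, or $\ell$ itself if there are none. Put $L'=\{\ell'\}$.
   - *Update.* For each power of two $t\le4k$, run Algorithm 2 on $(L',t,k-\lfloor\alpha t\rfloor)$.
2. Among $L$ and the outputs with at most $k$ centers, take the one with the least estimated objective. Pad it with duplicates to size $k$ and call it $L$.

**Algorithm 2: Update $(L,t,k_0)$.**

1. *Weigh.* For each $x\in X$, use Lemma 2 with $\Gamma=(8/\theta)\ln(100n)$ to estimate $\rho_L(x)$ and to find a center $\ell_x\in L$. The *sites* are the members of $X$ and of $L$. Give each $\ell\in L$ mass $\nu_\ell=1$. Give the data points masses $\nu_x$ proportional to their squared estimates, with total $t$.

2. *Sample.* Split each mass $\nu_x$ into $\lceil\nu_x\rceil$ equal atoms. Sample each atom independently with probability $\theta$ times its mass, and put a center at its site. Call these centers $Z$, and let $L^\circ$ be the unsampled part of $L$. For every site $x$, compute an estimate $\beta(x)$ of $\rho_Z(x)$.

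3. *Project.* Draw $\Pi$ and the grid. A data point is *anchored* if $|x-\ell_x|<\beta(x)$. It is *moved* if it is anchored and $D(x,\ell_x)>2|x-\ell_x|+1$. Put $\bar x=\ell_x$ for moved points, and $\bar x=x$ otherwise.

4. *Freeze.* For sites at different locations, put $\omega(x,y)=\min\{1,(\beta(x)/u(x,y))^p\}$. For sites at the same location, put $\omega(x,y)=0$. Define
$$
W(x)=\sum_y\nu_y\,\omega(x,y),\qquad e(x)=\sum_{y:\ x,y\text{ contracted}}\nu_y\,\omega(x,y).
$$
Freeze $x$ if $W(x)>M$. Otherwise compute $e(x)$ to within $\kappa/2$ by sampling, and freeze $x$ if the result exceeds $3\kappa/2$.

5. *Solve.* A *model solution* consists of unfrozen centers $R\subseteq L^\circ$ to remove and points $A$ of the root cell to add. Its *model centers* are $\Pi(L^\circ\setminus R)$ and $A$. Its *size* is their number plus $\#Z$. Its *cost* is the norm of $x\mapsto\hat\rho(\bar x)$, where
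$$
\hat\rho(x)=\Big(\beta(x)^{-p}+\sum_{\text{model centers }c}D(x,c)^{-p}\Big)^{-1/p}.
$$
Apply Lemma 3 with the size bound $k_0+\alpha t/2$. Stop if it finds nothing.

6. *Lift.* Put $g_{xc}=(\hat\rho(x)/D(x,c))^p$. The *active* sites are $R$ and the unfrozen data points. For $c\in A$, let $\mu_c=\sum_{x\text{ active}}\nu_xg_{xc}$ and $P_c(x)=\nu_xg_{xc}/\mu_c$. Apply Lemma 4 to $P_c$ with $r_x=(1+\varepsilon)D(x,c)$ to obtain $z_c\in\mathbb R^d$. If $\mu_c=0$, let $z_c$ be any data point.

7. *Repair.* For active $x$, let $v(x)$ be the sum of $g_{xc}$ over those $c\in A$ with $|x-z_c|>(1+\varepsilon)^2D(x,c)$. Compute it to within $\varepsilon/2$ by sampling. Call $x$ *lost* if the result exceeds $3\varepsilon/2$. Return the solution $S$ formed by $Z$, $L^\circ\setminus R$, the points $z_c$, and the lost members of $R$.

**Remark 1.** The membership matrix has $nk$ entries and is not written out. It is determined by the prototypes. After one more call to Lemma 2, any entry is available to relative error $O(\varepsilon)$ in $O(d)$ operations.

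## IV. Main Theory

### A. Our Results

**Theorem 1 (Near-linear approximation scheme).** *Fix $m>1$ and $\varepsilon>0$. Given $n$ points of $\{-\Delta,\dots,\Delta\}^d$ and any $k\le n$, one can compute, with probability at least $1-1/n$, a set of $k$ prototypes with objective at most $(1+\varepsilon)J_k(X)$. The number of operations is at most*

$$
C(\varepsilon,m)\,nd\,\log^{c_1}(nd\Delta),
$$

*where $c_1$ is an absolute constant.*

**Theorem 2 (Constant dimension).** *For all $m>1$ and $\varepsilon\in(0,1)$ there is $h=h(\varepsilon,m)$ with the following property. For every $d$, every finite $X\subset\mathbb R^d$ and every $k$, with probability at least $0.8$,*

$$
(1-\varepsilon)\,J_{\lfloor(1+\varepsilon)k\rfloor}(X)\ \le\ J_k(\Pi X)\ \le\ (1+\varepsilon)\,J_k(X).
$$

Theorem 1 rests on two further results. The first gives a near-optimal solution whose number of unused centers is proportional to the number of changes needed to reach it. The second matches the cost of such a solution, using a small number of additional centers relative to the number of changes.

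**Theorem 3 (Recentering).** *There are constants $\delta,\alpha\in(0,1)$ such that the Recenter step takes near-linear time and, with probability at least $0.9$, has the following properties. First, $\|\rho_{L'}\|=O(\|\rho_L\|)$. Second, there are a power of two $t\le4k$ and a solution $Q$ in the box with*

$$
\#(L'\setminus Q)\le t,\qquad \#Q\le k-\lfloor\alpha t\rfloor,\qquad \|\rho_Q\|\le\mathrm{opt}+O(\varepsilon)\|\rho_L\|.
$$

**Theorem 4 (Update).** *Let $\alpha\in(0,1)$ be any constant, and let $k_0\le\#L=k$ and $1\le t\le4k$. Let $Q$ be a fixed solution in the box with $\#(L\setminus Q)\le t$ and $\#Q\le k_0$. Algorithm 2 takes near-linear time, and with probability at least $0.9$ its output satisfies*

$$
\#S\le k_0+\alpha t,\qquad \|\rho_S\|\le(1+O(\varepsilon))\|\rho_Q\|+O(\varepsilon)\|\rho_L\|.
$$

*Proof of Theorem 1.* By Theorems 3 and 4, each trial produces, with probability at least $0.81$, a solution with $\|\rho_S\|\le\mathrm{opt}+O(\varepsilon)\|\rho_L\|$. Its size is an integer not exceeding $k-\lfloor\alpha t\rfloor+\alpha t$, so it is at most $k$. Selection by estimated objective loses a factor $1+\varepsilon$, and padding cannot increase the objective.

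With high probability, a round therefore replaces $\|\rho_L\|$ by at most $\mathrm{opt}+C\varepsilon\|\rho_L\|$, where $C$ depends only on $m$. Initially $\|\rho_L\|\le\sqrt{nd}\,\Phi\le\Phi\,\mathrm{opt}$. If $C\varepsilon\le1/2$, the final value is at most $\mathrm{opt}/(1-C\varepsilon)+\varepsilon\,\mathrm{opt}$. Square this bound and rescale $\varepsilon$. ∎

### B. Proof Sketch

A ball of radius $a\rho_S(x)$ around $x$ contains at most $a^p$ centers. Seen from any point, a fuzzy solution thus has at most $p$-dimensional growth. A projection to dimension $h\gg p$ creates too few accidental neighbors to disturb a fixed soft distance.

The difficulty is that an optimizer in $\mathbb R^h$ can search for contracted pairs and exploit them. The sample $Z$ prevents this. For *every* model solution, the overlap $\sum_cg_{xc}g_{yc}$ of two sites at different locations is at most $\omega(x,y)+\omega(y,x)$, a bound that does not depend on the solution. Hence few pairs inside a typical fuzzy cluster are contracted, and its prototype can be lifted from a sample of constant size. The few sites that suffer are served by $Z$ or through their centers in $L$.

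Four lemmas implement this plan.

**Lemma 1 (Grid).**

*(a) The function $u$ satisfies $u(a,c)\le\max\{u(a,a'),u(a',c)\}$. Moreover,*
$$
\max\{|a-c|,u(a,c)\}\le D(a,c)\le\Lambda u(a,c),\qquad D(a',c)\le D(a,c)+3D(a,a').
$$

*(b) Given $\Pi$, any two fixed points of the projected box satisfy $D(a,c)\le(1+\varepsilon)|a-c|+1$ with probability at least $1-\varepsilon\eta$.*

*(c) After near-linear preprocessing of $O(n)$ points with weights $w_y\ge0$, a nonnegative sum $\sum_yw_yF(u(a,y),D(a,y))$ can be evaluated, and a term sampled in proportion to its size, in polylogarithmic time.*

**Lemma 2 (Queries).** *Let $S$ and a set of queries each consist of $O(n)$ integer points of the box. In $\Gamma$ times near-linear time, with high probability, one can estimate $\rho_S(x)$ for all queries $x$ and $\sigma(c)$ for all $c\in S$. One also obtains for each query a center of $S$. This is a nearest center whenever a nearest center coincides with the query or has membership at least $1/\Gamma$.*

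**Lemma 3 (Model problem).** *Suppose some model solution has $\#R\le t$, size at most $k_1=O(k)$, and finite cost $F$. In near-linear time one can find a model solution with $\#R\le2t$, size at most $k_1$, and cost at most $(1+O(\varepsilon))F$.*

**Lemma 4 (Lifting).** *Let $P$ be a distribution on sites, let $c\in\mathbb R^h$, and let $r_x\ge(1+\varepsilon)|\Pi x-c|$ be positive. Let $\iota$ be the probability that two independent samples from $P$ form a contracted pair. From $s$ independent samples one can compute, in $O(sd/\varepsilon^2)$ operations, a point $z$ in their convex hull with*

$$
\mathbb E\,P\{x:|x-z|>(1+\varepsilon)r_x\}\le\frac{1+\varepsilon^{-2}}{s+1}+(s+1)\sqrt\iota .
$$

## V. Discussions

### A. Fuzziness Is Necessary

Theorem 2 fails for $m=1$. Let $X$ consist of $3k$ orthonormal vectors. Every partition into at most $2k$ clusters costs at least $k$. On the other hand, $\Pi X$ consists of $3k$ independent Gaussian points in $\mathbb R^h$. For fixed $h$, the $k$-point quantization error of this Gaussian tends to zero, so the projected $k$-Means optimum is $o(k)$ in expectation.

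### B. Additional Prototypes Are Necessary in Theorem 2

Take the $N$ pairs $\{Te_i,(T+1)e_i\}$ and $k=2N-1$. Some ball $B(Te_i,T/2)$ contains at most one prototype, so $J_k(X)\ge1/2-o(1)$ as $T\to\infty$. However, $J_k(\Pi X)\le\min_i|\Pi e_i|^2/2$, which tends to zero in probability as $N\to\infty$ with $h$ fixed. Algorithm 2 avoids this problem by checking distances in the original space and freezing the distorted centers.

### C. Scope

Up to a factor depending only on $k$ and $m$, $\|\rho_S\|^2$ is the power $k$-Means objective [14] with exponent $-1/(m-1)$. For $m=2$ it is the $k$-Harmonic Means objective. Theorem 1 therefore covers both, for any fixed negative exponent.

The constant $C(\varepsilon,m)$ given by the proof is multiply exponential in $1/\varepsilon$. The results concern complexity, and we make no claim about practical speed.

## VI. Conclusion

For each fixed fuzzifier, Fuzzy $c$-Means can be solved to any fixed relative accuracy in nearly the time needed to read the data, whatever the dimension and the number of clusters. The polynomial decay of the memberships makes this possible by reducing the problem to constant dimension. It remains open whether the dependence on $\varepsilon$ can be made moderate.

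## Appendix

### A. Theorems

We assume that all quantities computed by sampling have their stated accuracy. This holds with high probability.

#### Proof of Theorem 3

Let $O$ be an optimal solution with $k$ centers, lying in the convex hull of $X$. Call $\ell\in L$ and $o\in O$ *twins* if

$$
|\ell-o|<\delta\min\{\sigma(\ell),\sigma(o)\}.
$$

The value $\sigma(c)$ is at most the distance from $c$ to any other center of its own solution. For $\delta<1/2$, each twin is therefore the unique nearest center of its solution to the other, and the twins form a matching. Let $t_0$ be the number of untwinned centers in each solution.

**Step 1: Counting.** Call $o\in O$ *outnumbered* if $N_L(o,r)\ge2N_O(o,3r)$ for some $r\ge0$. Define the same notion for $\ell\in L$ with the roles reversed.

Take one witnessing ball $B(o,r)$ for each outnumbered $o$. Greedy selection by decreasing radius gives disjoint balls $B_i$ whose triples $3B_i$ cover all outnumbered centers of $O$. Suppose $B_i$ contains $a_i$ twinned and $b_i$ untwinned centers of $L$.

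The ball $B_i$ contains at least two centers of $L$, so each of them has $\sigma(\ell)\le\operatorname{diam}B_i$. Their twins thus lie in $3B_i$, and

$$
a_i\le\#(O\cap3B_i)\le(a_i+b_i)/2 .
$$

It follows that $3B_i$ contains at most $b_i$ centers of $O$, of which at most $b_i/2$ are untwinned. Since $\sum b_i\le t_0$, at most $t_0$ centers of $O$ are outnumbered, and at most $t_0/2$ of these are untwinned. The same holds for $L$.

Suppose $o$ is not outnumbered, and let $\ell$ be its nearest center in $L$. Then $N_{L-\ell}(o,r)\le2N_{O-o}(o,3r)$ for all $r$, so (F3) gives

$$
\sigma(o)\le C_0\,\rho_{L-\ell}(o). \tag{4}
$$

Call $o$ *spare* if it is neither twinned nor outnumbered. There are at least $t_0/2$ spare centers. A spare center has $|o-\ell|\ge\delta\sigma(o)/(2C_0)$. Otherwise (4) and (F1) would give $\sigma(\ell)\ge\sigma(o)/(2C_0)$, and $o,\ell$ would be twins. Together with (4), this yields

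$$
\sigma(o)\le O(1/\delta)\,\rho_L(o)\qquad\text{for every spare }o. \tag{5}
$$

**Step 2: Deleting centers.** Pair the spare centers by repeatedly taking the closest two that remain. Let $K\ge8$ be a constant. Choose $\lfloor t_0/K\rfloor$ pairs uniformly at random, and delete one member of each. Call the result $O'$. If anything is deleted, there are at least $t_0/8$ pairs, so each center is deleted with probability at most $8/K$.

Fix $x\in X$ and let $o$ be its nearest center in $O$. By the greedy rule, at most one spare center in $B(x,r)$ is unpaired or has its partner at distance more than $2r$. Map every other center of $O\cap B(x,r)$ to itself if it survives, and to its partner otherwise. This map is at most two-to-one, so $N_{O-o}(x,r)\le2N_{O'}(x,3r)$. Hence $\rho_{O'}(x)\le C_0\rho_{O-o}(x)$.

If $o$ has membership at most $1/2$, this is $O(\rho_O(x))$. Otherwise $|x-o|\le2^{1/p}\rho_O(x)$. In that case either $o$ survives, or (5) gives

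$$
\rho_{O-o}(x)\le|x-o|+O(1/\delta)\big(\rho_L(x)+|x-o|\big).
$$

Thus $\rho_{O'}(x)\le O(1/\delta)(\rho_O(x)+\rho_L(x))$ always holds.

By Markov's inequality, $x$ loses more than $\varepsilon$ of its membership with probability at most $8/(\varepsilon K)$. Use the last bound in that event and (F2) otherwise. If $K$ is a large multiple of $\delta^{-2}\varepsilon^{-3}$, some choice of $O'$ satisfies

$$
\|\rho_{O'}\|\le\mathrm{opt}+O(\varepsilon)\|\rho_L\|.
$$

Fix this choice.

**Step 3: Recentering.** Centers with $\sigma(\ell)=0$ do not move. For the others, the balls $B(\ell,\sigma(\ell)/3)$ are disjoint. On such a ball, $\ell$ has membership at least $1/2$, so $|x-\ell|=O(\rho_L(x))$. For small $\delta$, this ball contains $B(\ell,r_\ell/\varepsilon)$. Lemma 2 therefore identifies the data in every $B(\ell,r_\ell)$ in near-linear time.

Passing from $\ell$ to the mean $\ell'$ does not increase the sum of squared distances from these data. For any other point, it at most doubles the distance. Hence $\|\rho_{L'}\|=O(\|\rho_L\|)$.

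Let $P$ be the set of centers of $L$ that are twinned and not outnumbered, so that $\#P\ge k-2t_0$. Obtain $Q$ from $O'$ by replacing the twin $o$ of each $\ell\in P$ by $\ell'$. We have $|\ell-o|\le r_\ell\le2\sqrt\delta\,\sigma(\ell)$ and $|\ell'-o|\le2r_\ell$. The data fall into three classes.

- *Points in $B(\ell,r_\ell)$ for some $\ell\in P$.* The symmetric form of (4) gives $\rho_{O-o}(x)\ge\sigma(\ell)/(2C_0)$, while $|x-o|\le4\sqrt\delta\,\sigma(\ell)$. For small $\delta$ we get $|x-o|\le(1+\varepsilon)\rho_O(x)\le(1+\varepsilon)\rho_{O'}(x)$. Summed over the ball, $\sum\rho_Q(x)^2\le\sum|x-\ell'|^2\le\sum|x-o|^2$.
- *Points with $r_\ell<|x-\ell|\le r_\ell/\varepsilon$ for some $\ell\in P$.* Here $\rho_Q(x)\le2|x-\ell|=O(\rho_L(x))$. A given point is in this class with probability at most $2\ln(1/\varepsilon)/\ln(1/\delta)$ over $\zeta$. For small $\delta$, the class contributes at most $\varepsilon^2\|\rho_L\|^2$ to $\|\rho_Q\|^2$ with probability at least $0.95$.
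- *All other points.* Each distance grows by a factor at most $1+O(\varepsilon)$.

Thus $\|\rho_Q\|\le\mathrm{opt}+O(\varepsilon)\|\rho_L\|$. Also $\#(L'\setminus Q)\le2t_0$ and $\#Q=k-\lfloor t_0/K\rfloor$. Take $\alpha=1/(4K)$, and let $t$ be the least power of two that is at least $\max\{1,2t_0\}$. ∎

#### Proof of Theorem 4

The running time follows from Lemmas 1–4. All sampling in steps 4, 6 and 7 of Algorithm 2 has the form of Lemma 1(c). The sums approximated in steps 4 and 7 are parts of sums bounded by $M$ and by $1$, so logarithmically many samples suffice for each.

Put $\theta=\alpha/1000$, and define the target

$$
R^*=L\setminus Q,\qquad A^*=\Pi(Q\setminus L),\qquad \tau=\rho_Q .
$$

The sites in $X\cup R^*$ have total mass at most $2t$. By Markov's inequality, with probability at least $0.99$ they contribute at most $\alpha t/4$ centers to $Z$.

**Step 1: Exceptional sets are cheap.** For a data point $x$, put

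$$
b(x)=\begin{cases}|x-\ell_x|+|\Pi x-\Pi\ell_x|&\text{if $x$ is anchored},\\ \beta(x)&\text{otherwise.}\end{cases}
$$

If $\rho_L(x)=0$, then $b(x)=0$. Otherwise let $1/N$ be the largest membership of $x$ in $L$. Apply Chernoff's bound to $N$ times the sum of the sampled memberships. Except with probability $e^{-\theta N/8}$, we get

$$
\beta(x)\le2(2/\theta)^{1/p}\rho_L(x).
$$

With probability at least $0.99$, this holds for all $x$ with $N>\Gamma$. If $N\le\Gamma$, then $|x-\ell_x|=N^{1/p}\rho_L(x)$.

Now $b(x)\le(1+\xi)\min\{\beta(x),|x-\ell_x|\}$, where $\xi$ is as in (3) and is independent of $Z$. Also $N^{4/p}e^{-\theta N/8}$ is bounded in $N$. By Markov's inequality there is $B=B(\theta,m)$ such that, with probability at least $0.98$,

$$
\sum_{x:\,\rho_L(x)>0}b(x)^4/\rho_L(x)^2\le B\|\rho_L\|^2 .
$$

By Cauchy–Schwarz, every set $Y$ of sites then satisfies $\|b\,1_Y\|^2\le2(B\nu(Y)/t)^{1/2}\|\rho_L\|^2$.

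Call $Y$ *light* if $\nu(Y)\le\eta_1t$, where $\eta_1=\min\{\alpha/4,\varepsilon^4/(4B)\}$. For a light set,

$$
\#(Y\cap L)\le\alpha t/4,\qquad \|b\,1_Y\|\le\varepsilon\|\rho_L\|. \tag{6}
$$

Fix $\eta=\eta_1/2000$. Then choose $s$ large and $\kappa\le\varepsilon/2$ small, so that

$$
\frac{3(1+\varepsilon^{-2})}{s+1}+6(s+1)\sqrt\kappa\le\varepsilon\eta. \tag{7}
$$

We also record a comparison. In every model solution, an anchored point $x$ satisfies

$$
\begin{aligned}
\hat\rho(\bar x)&\le(1+\varepsilon)\hat\rho(\ell_x)+O(b(x)+1),\\
\hat\rho(\ell_x)&\le(1+\varepsilon)\hat\rho(\bar x)+O(b(x)+1).
\end{aligned} \tag{8}
$$

This is trivial if $x$ is moved. Otherwise it follows from (F1), Lemma 1(a), and the fact that $\beta$ estimates the 1-Lipschitz function $\rho_Z$. An unanchored point satisfies $\hat\rho(x)\le b(x)$ and $\rho_S(x)\le b(x)$.

**Step 2: Few sites are frozen.** Fix a site $x$. Let

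$$
f(r)=\sum_y\nu_y\min\{1,(r/|x-y|)^p\},
$$

where the sum is over sites at other locations. Put $M_0=(8/\theta)\ln(1/\eta)$.

We claim that $f(\rho_Z(x))\le M_0$ with probability at least $1-\eta$. This is clear if $f$ never exceeds $M_0$. Otherwise choose $r$ with $f(r)=M_0$. Failure implies $\rho_Z(x)>r$, and hence $\sum_{z\in Z}\min\{1,(r/|x-z|)^p\}<1$. This is a sum of independent variables in $[0,1]$ with mean at least $\theta M_0\ge2$. Chernoff's bound proves the claim.

Condition on this event, so that $f(\beta(x))=O(M_0)$. By Lemma 1(a),

$$
\omega(x,y)\le\Lambda^p\max\{1,\xi^{-p}\}\min\{1,(\beta(x)/|x-y|)^p\},
$$

where $\xi=|\Pi x-\Pi y|/|x-y|$. From (3) and Cauchy–Schwarz,

$$
\mathbb E\,W(x)=O(\Lambda^pM_0),\qquad \mathbb E\,e(x)=O\big(\Lambda^pM_0\,e^{-\varepsilon^2h/8}\big).
$$

For fixed $\varepsilon$ and $\eta$, $\Lambda$ grows only polynomially in $h$. We can therefore choose a constant $h$ for which $\mathbb E\,e(x)\le\eta\kappa$ and $e^{-\varepsilon^2h/4}\le\varepsilon\eta$. Then choose $M$ so that $\mathbb E\,W(x)\le\eta M$. Each site is now frozen with probability at most $3\eta$, and every unfrozen site has $e(x)\le2\kappa$.

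**Step 3: The model has a good solution.** Call a site $x$ *well served* if the centers $c\in Q$ with $D(x,c)>(1+\varepsilon)^2|x-c|+1$ carry at most $\varepsilon$ of its membership in $Q$. By (3), Lemma 1(b) and Markov's inequality, this fails with probability at most $2\eta$. Similarly, a data point is moved with probability at most $\eta$.

Let $Y_1$ consist of the sites of $X\cup R^*$ that are frozen, moved or not well served. Its expected mass is at most $12\eta t$, so it is light with probability at least $0.99$.

Consider the model solution $R=(R^*\cap L^\circ)\setminus Y_1$, $A=A^*$. It has $\#R\le t$. By (6) and the bound on $Z$, its size is at most $k_0+\alpha t/2$.

By (F2), every well-served site satisfies $\hat\rho\le(1+O(\varepsilon))\tau+1$. Here the centers of $Q$ that were sampled into $Z$ are accounted for by $\beta$. The same inequality holds at every $\ell\in L\setminus R$, where $\hat\rho(\ell)\le1$. It therefore holds on all of $L$.

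For anchored $x$ we have $\tau(\ell_x)\le\tau(x)+b(x)$. With (8), every data point satisfies

$$
\hat\rho(\bar x)\le(1+O(\varepsilon))\tau(x)+O\big(1+b(x)1_{Y_1}(x)\big).
$$

By (2), (6) and Lemma 3, the algorithm finds a model solution with $\#R\le2t$, size at most $k_0+\alpha t/2$, and cost at most

$$
(1+O(\varepsilon))\|\tau\|+O(\varepsilon)\|\rho_L\|. \tag{9}
$$

**Step 4: Every such model solution lifts.** Fix the solution $(R,A)$ that was found. Its size is at least $\#L-\#R+\#A$, and $k_0\le\#L$, so $\#A\le3t$. The active sites have total mass at most $3t$, so $\sum_c\mu_c\le3t$.

Let $x,y$ be sites at different locations. For each $c$, Lemma 1(a) gives $u(x,c)\ge u(x,y)$ or $u(y,c)\ge u(x,y)$. Since $\hat\rho\le\beta$, we have $g_{xc}\le\omega(x,y)$ in the first case and $g_{yc}\le\omega(y,x)$ in the second. The numbers $g_{xc}$ sum to at most $1$ over $c$, and so do the $g_{yc}$. Hence

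$$
\sum_cg_{xc}g_{yc}\le\omega(x,y)+\omega(y,x).
$$

Let $\iota_c$ be the probability that two independent samples from $P_c$ are contracted. Multiply the last inequality by $\nu_x\nu_y$ and sum over contracted active pairs:

$$
\sum_{c\in A}\mu_c^2\iota_c\le2\sum_{x\text{ active}}\nu_xe(x)\le12\kappa t.
$$

By Cauchy–Schwarz, $\sum_c\mu_c\sqrt{\iota_c}\le6\sqrt\kappa\,t$. Lemma 4 and (7) now give

$$
\mathbb E\sum_{x\text{ active}}\nu_xv(x)\le\varepsilon\eta t.
$$

Lost sites have $v(x)>\varepsilon$. They therefore form a light set $Y_2$ with probability at least $0.99$. By (6), $\#S\le k_0+\alpha t$.

Let $x$ be active and not lost. We compare the terms of $\hat\rho(x)$ with those of $\rho_S(x)$.

- The entry $\beta(x)$ is replaced by $\rho_Z(x)\le\beta(x)$.
- A center $\ell\in L^\circ\setminus R$ satisfies $|x-\ell|\le(1+\varepsilon)D(x,\ell)$ unless the pair is contracted. The contracted centers have total membership at most $e(x)\le\varepsilon$, because $\nu_\ell=1$ and $g_{x\ell}\le\omega(x,\ell)$.
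- A center $c\in A$ satisfies $|x-z_c|\le(1+\varepsilon)^2D(x,c)$, except for total membership $v(x)\le2\varepsilon$.

By (F2), $\rho_S(x)\le(1+O(\varepsilon))\hat\rho(x)$. This holds on all of $L$, since each $\ell$ either belongs to $S$ or is active and not lost.

For an anchored data point in $Y_1\cup Y_2$, use $\rho_S(x)\le b(x)+\rho_S(\ell_x)$ and (8). Altogether, every data point satisfies

$$
\rho_S(x)\le(1+O(\varepsilon))\hat\rho(\bar x)+O\big(1+b(x)1_{Y_1\cup Y_2}(x)\big).
$$

Take norms and apply (2), (6) and (9). The failure probabilities sum to less than $0.1$. ∎

#### Proof of Theorem 2

For the upper bound, project optimal prototypes and keep their memberships. Each term of (1) is multiplied by a variable $\xi^2$ with $\mathbb E|\xi^2-1|\le\sqrt{2/h}$. For large $h$, Markov's inequality gives the bound with probability at least $0.95$.

For the lower bound, let $k'=\lfloor(1+\varepsilon)k\rfloor$, and let $L$ be optimal for $X$ with $k'$ centers. We may assume $J_{k'}(X)>0$. Rescale so that $\|\rho_L\|\ge\sqrt n/\varepsilon$, which replaces (2). Running time is irrelevant here, so we use exact values and do no rounding.

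Repeat the proof of Theorem 4 with $t=k'$, $k_0=k$ and $\alpha=\varepsilon/2$, and with the following target. Let $R^*=L$, let $A^*$ be an optimal set of $k$ prototypes for $\Pi X$, and let $\tau(x)=\rho_{A^*}(\Pi x)$.

Only Step 3 needs attention. Define "well served" using the memberships of $\Pi x$ in $A^*$ and the distances $|\Pi x-c|$. The set $A^*$ depends on $\Pi$ but not on the grid, so Lemma 1(b) applies after conditioning on $\Pi$. The inequality $\tau(\ell_x)\le\tau(x)+b(x)$ still holds for anchored $x$, because $b(x)\ge|\Pi x-\Pi\ell_x|$. Apply Step 4 directly to the model solution constructed in Step 3.

With probability at least $0.9$ we obtain $S$ with $\#S\le k'$, and therefore

$$
J_{k'}(X)^{1/2}\le\|\rho_S\|\le(1+O(\varepsilon))J_k(\Pi X)^{1/2}+O(\varepsilon)J_{k'}(X)^{1/2}.
$$

The inequality between the outer terms depends only on $\Pi$. Rearrange it and rescale $\varepsilon$, using that $J_k$ is nonincreasing in $k$. ∎

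### B. Technical Lemmas

#### Proof of Lemma 1

(a) The inequality for $u$ holds because the cells are nested. Each point is within $u/2$ of the midpoint of its cell, so $|a-c|\le D(a,c)\le|a-c|+2u(a,c)$. Midpoints of sibling cells are at distance at most $(\Lambda-1)u$, so $D\le\Lambda u$.

If $u(a,a')<u(a,c)$, then $D(a',c)=D(a,c)$. Otherwise $u(a',c)\le u(a,a')$, and

$$
D(a',c)\le|a-c|+|a-a'|+2u(a,a')\le D(a,c)+3D(a,a').
$$

(b) Assume $r=|a-c|>0$. Let $j$ be the least positive integer with $\Lambda^{j-U}/2>\varepsilon r/2$. If $j\ge H$, or if $a$ and $c$ share a cell of level $j$, then $2u(a,c)\le\max\{\varepsilon r,1\}$ and the bound holds.

We have $\lambda_j\ge(\varepsilon r/2)\Lambda^V$, where $V$ is a function of $U$ that is uniform on $[0,1]$. Given $U$, the shift separates the two points at level $j$ with probability at most $hr/\lambda_j$. The failure probability is therefore at most

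$$
\int_0^1\min\{1,(2h/\varepsilon)\Lambda^{-V}\}\,dV\le\frac{1+\ln(2h/\varepsilon)}{\ln\Lambda}\le\varepsilon\eta.
$$

(c) The leaf of $a$ and the siblings of the cells containing $a$ partition the root into at most $1+H\Lambda^h$ cells. Both $u(a,\cdot)$ and $D(a,\cdot)$ are constant on each of them. Sort the points in depth-first order and store prefix sums of their weights. Keeping coincident points consecutive also lets us omit the points at a given location. ∎

#### Proof of Lemma 2

Coincident points are detected by sorting. It suffices to approximate $\varphi=\sum|x-c|^{-p}$, summed over the centers not located at $x$.

Draw a projection and a grid with $\eta=0.01$ and $e^{-\varepsilon^2h/4}\le\varepsilon\eta$. Let $G$ be the set of these centers with $D(x,c)\le3|x-c|$, and let $T=\sum D(x,c)^{-p}$. Since $|x-c|\ge1$, (3) and Lemma 1(b) show that $G$ carries at least $1-\varepsilon$ of $\varphi$ with probability at least $0.98$. Also $\mathbb ET=O(\varphi)$ by (3) and Lemma 1(a), so $T=O(\varphi)$ with probability at least $0.98$.

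On these events, sample $c$ with probability $D(x,c)^{-p}/T$. The variable

$$
1_G(c)\,T\,\big(D(x,c)/|x-c|\big)^p
$$

is $O(\varphi)$ and has mean in $[(1-\varepsilon)\varphi,\varphi]$. An average of $O(\varepsilon^{-2})$ samples is within $2\varepsilon\varphi$ of $\varphi$ with probability at least $0.9$. Take the median over logarithmically many independent projections and grids, shared by all queries. Rescaling $\varepsilon$ and the result gives the required one-sided estimate.

A center with membership at least $1/\Gamma$ is sampled with probability $\Omega(1/\Gamma)$ in each repetition. Make $O(\Gamma\log(n\Phi))$ repetitions and return the nearest center sampled. ∎

#### Proof of Lemma 3

Call a cell *terminal* if it is a leaf or contains no site. We keep the root and the children of all nonterminal cells, which makes $O(nH\Lambda^h)$ cells. Inside a terminal cell, the position of a model center does not affect $\hat\rho$.

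Call $D(x,c)^{-p}$ the *field* of $c$ at $x$. Centers outside a cell give the same field to every site inside it.

*Profiles.* Suppose a nonterminal cell of level $j$ contains $N\ge1$ model centers. Round the count in each child down to a multiple of $\gamma2^{\lfloor\log_2N\rfloor}$, where $\gamma$ is a constant. Call the resulting vector the *profile* of the cell. An empty cell has profile zero. The number of possible profiles is a constant times $\log k$.

If the fields between siblings are computed from the profile, a site in the cell loses at most $\Lambda^h\gamma N\lambda_{j-1}^{-p}$. A center $c$ is counted in this loss only at cells containing both $x$ and $c$. For those cells, the values $\lambda_{j-1}$ form a geometric progression starting at $u(x,c)$. The total loss at $x$ is therefore

$$
O(\Lambda^h\gamma)\sum_cu(x,c)^{-p}\le O(\Lambda^{h+p}\gamma)\,\hat\rho(x)^{-p}.
$$

Choose $\gamma$ so that this is at most $\varepsilon\hat\rho(x)^{-p}$.

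*Tables.* The table of a cell has four indices:

- the field $a$ promised from outside;
- a lower bound $N$ on its number of model centers;
- an upper bound $r$ on its number of removed centers;
- an upper bound on the sum of $\hat\rho(\bar x)^2$ over the points $\bar x$ in the cell, given the field $a$.

The entry is the least value of $\#A-\#R$ found for a partial solution satisfying these bounds. It is stored exactly. Each index is zero or a power of $1+\varepsilon/(3H\Lambda^h)$. All relevant nonzero values lie between $(n\Phi)^{-C}$ and $(n\Phi)^C$ for a constant $C$. Each table thus has polylogarithmic size, with an absolute exponent.

Suppose a terminal cell contains $n_1$ centers of $L^\circ$, of which $n_2$ are unfrozen. Its entry is

$$
\max\big\{\lceil N\rceil-n_1,\ -\min\{\lfloor r\rfloor,n_2\}\big\},
$$

provided that the cost bound holds when each site $x$ in the cell has total field $\beta(x)^{-p}+a+N\lambda_0^{-p}$.

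At a nonterminal cell, try every profile. The profile prescribes a minimum count for each child. Together with $a$, it also determines the outside field of each child, which we round down. Combine the tables of the children one at a time, rounding counts of model centers down, and removals and costs up.

All roundings are pessimistic, so every entry corresponds to a valid partial solution. Conversely, follow any given model solution through the tables, forming its profiles from the rounded counts. Each quantity is rounded at most $3H\Lambda^h$ times along a root-to-leaf path, so it changes by a factor at most $e^\varepsilon\le2$. The root table thus has an entry with $a=0$, $r\le2t$, no larger size, and cost larger by a factor at most $1+O(\varepsilon)$. Choose the cheapest root entry with $a=0$ that meets both bounds, and recover its solution by backtracking. ∎

#### Proof of Lemma 4

Break all ties by a fixed order on the sites. Start with $z$ equal to the sample of smallest radius $r_{\min}$. While some sample has $|x-z|>(1+\varepsilon)r_x$, take the first such sample in the fixed order and project $z$ onto $B(x,r_x)$. Stop after at most $\varepsilon^{-2}$ projections.

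Consider this procedure on $s+1$ independent samples that contain no contracted pair. The map $\Pi x\mapsto x$ is then $(1+\varepsilon)$-Lipschitz on the projected samples. Kirszbraun's theorem [15] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The image $z^*$ of $c$ under such an extension lies in all the balls $B(x,r_x)$.

Initially $|z-z^*|^2\le r_{\min}^2$. Each projection decreases this quantity by at least the squared length of the move, which exceeds $\varepsilon^2r_{\min}^2$. The procedure therefore ends with no violated sample, having used at most $1+\varepsilon^{-2}$ samples.

We finish with the classical leave-one-out argument for the perceptron. Omitting an unused sample does not change the run. Hence at most $1+\varepsilon^{-2}$ samples are violated by the output computed from the other $s$. A contracted pair occurs with probability at most $\min\{1,(s+1)^2\iota\}\le(s+1)\sqrt\iota$. By exchangeability, the probability that the last sample is violated by the output of the first $s$ is at most the stated bound. ∎
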